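\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Choquet-risk Optimality of the Gaussian Possibility Contour:\\ An Elementary Proof, and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian-location theorem of Raner (2026) states that, for radial penalties, the Gaussian possibility contour has the least Choquet risk among valid translation-equivariant contours, and that it is minimax among all valid contours. The original argument uses Ehrhard's inequality, the convergence of iterated Minkowski symmetrizations, and a Hunt--Stein reduction. This paper proves the first assertion, under weaker hypotheses, by one comparison of volumes. The only geometric input is the Brunn--Minkowski inequality for finite unions of boxes, whose short proof is included.

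The same comparison, applied to a normal posterior, replaces the Hunt--Stein reduction and proves the second assertion in every case where it is true. As stated, that assertion is false: it fails in every dimension $d\ge2$, for every permitted penalty under which the Gaussian contour has finite risk. We determine the correct minimax risk in all dimensions.
\end{abstract}

\section{Introduction}

A valid inferential model \citep{MartinLiu} reports, in its possibilistic form, a contour whose superlevel sets are confidence sets at all levels. Many contours are valid in any one problem, and \citet{Raner} proposed ranking them by \emph{Choquet risk}. Each confidence set is charged the penalty of its worst point, and the charge is averaged over levels and over samples. The principal optimality theorem for this criterion \citep[Corollary~4.10 and Proposition~A.1]{Raner} concerns a normal mean and a penalty that increases with distance from the truth. It says that the contour formed by the usual confidence balls is best among valid equivariant contours, and minimax among all valid contours.

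The original proof, which is the only one we know of, has several stages. A competing set is replaced by its closed convex hull and then by a Minkowski symmetral. Ehrhard's inequality \citep{Ehrhard,Borell} is applied twice, once for coverage and once for risk. A convergence theorem for symmetrizations \citep{CoupierDavydov} produces a ball, and coverage and risk are both passed to the Hausdorff limit. Finally, a Hunt--Stein argument for amenable groups is invoked to remove equivariance. This leads to our question: \textbf{can a confidence set be compared with the ball directly, without deforming it?}

The contributions of the paper are the following. First, we show that it can. Suppose that every point of a set $K$ is within distance $t$ of every point of a set $A$. Then the balls with the same volumes as $K$ and $A$ have radii summing to at most $t$. The centered balls with the same \emph{Gaussian} measures are no larger, so their radii also sum to at most $t$. This is already the equivariant theorem, written in terms of the distribution function of the loss. No convexity, symmetrization or Ehrhard inequality is needed, and the growth and integrability assumptions on the penalty can be dropped.

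Second, we settle the minimax assertion. It cannot be proved as stated, because it is false. The Hunt--Stein reduction leads to \emph{randomized} equivariant contours, and a ball of random radius can do better than a ball of fixed radius. The gain persists when the randomization is taken from the digits of the data. We give a necessary and sufficient condition for the assertion to hold, and compute the minimax risk in every case.

The tools are classical. The sets $K$ and the use of stochastic order already appear in Raner's proof. The volume inequality for $K$ and $A$ is the Blaschke--Santal\'o-type inequality for intersections of congruent balls of \citet{Bezdek2018}; for its derivation from Brunn--Minkowski, see \citet{BezdekNaszodi} and \citet{Bezdek2023}. Our observation is that the Neyman--Pearson argument transfers it to Gaussian measure without loss. The minimax lower bound uses the limiting-Bayes method of \citet{Blyth}, with a linear trade-off between size and coverage as in \citet{Joshi} and \citet{CasellaHwang}. The idea of using continuous data in place of a randomizer goes back to \citet{DWW}.

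Section~\ref{sec:background} fixes notation and states the two assertions. Section~\ref{sec:equi} proves equivariant optimality, Section~\ref{sec:minimax} treats minimaxity, and Section~\ref{sec:example} gives a numerical counterexample. Section~\ref{sec:conclusion} concludes. The appendix proves the volume inequality, so that no geometric result is taken on citation.

\section{Background: valid contours and Choquet risk}\label{sec:background}

\subsection{Contours, validity, and risk}

We observe $Z=u+W$, where $u\in\mathbb R^d$ is unknown and $W\sim N_d(0,I_d)$ has law $\gamma$ and density $\varphi$. Lebesgue measure is written $|\cdot|$, and $B_s$ is the closed ball of radius $s$ about the origin.

A \emph{contour} is a Borel map $(z,v)\mapsto\pi_z(v)\in[0,1]$ with $\sup_v\pi_z(v)=1$ for every $z$. Its \emph{$\alpha$-cuts} are the nonempty sets $A_\alpha(z)=\{v:\pi_z(v)\ge\alpha\}$, $\alpha\in(0,1)$. The contour is \emph{valid} if
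\[
P_u\{u\in A_\alpha(Z)\}\ge1-\alpha\qquad\text{for all $u$ and $\alpha$},
\]
and \emph{translation-equivariant} if $\pi_{z+t}(v+t)=\pi_z(v)$ for all $z,v,t$. Let $\Pi_v$ be the class of valid contours and $\Pi_v^{\rm tr}$ its equivariant subclass.

Throughout, $h:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $h(\infty)$ denotes its limit at infinity. The risk of a confidence set $C$ and the \emph{Choquet risk} of a contour $\pi$ are
\[
r(u,C)=E_u\Bigl[\sup_{v\in C(Z)}h(\|v-u\|)\Bigr],
\qquad
R(u,\pi)=\int_0^1r(u,A_\alpha)\,d\alpha .
\]
Suprema over sections of a Borel set are universally measurable, so these integrals are defined, with values in $[0,\infty]$.

\subsection{The Gaussian possibility contour}

Let $G(s)=P\{\|W\|\le s\}$, with inverse $\rho:[0,1]\to[0,\infty]$. The point of $Z+B_s$ farthest from $u$ is at distance $s+\|W\|$. Thus the ball $Z+B_{\rho(p)}$ has coverage $p$ and risk
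\[
\psi(p):=E\,h\bigl(\rho(p)+\|W\|\bigr).
\]
The \emph{Gaussian contour} $\pi^\star_z(v)=1-G(\|v-z\|)$ has cuts $z+B_{\rho(1-\alpha)}$. It therefore belongs to $\Pi_v^{\rm tr}$, and its Choquet risk is the constant
\[
R^\star=\int_0^1\psi(p)\,dp .
\]
Under the further conditions
\begin{equation}\label{eq:H}
h(\infty)=\infty,\qquad E\,h(s+\|W\|)<\infty\quad\text{for all }s<\infty,
\end{equation}
\citet[Corollary~4.10]{Raner} makes two assertions:
\begin{itemize}
\item[(E)] $R(u,\pi)\ge R^\star$ for every $u\in\mathbb R^d$ and every $\pi\in\Pi_v^{\rm tr}$;
\item[(M)] $\inf_{\pi\in\Pi_v}\sup_uR(u,\pi)=R^\star$.
\end{itemize}

\section{Optimality under equivariance}\label{sec:equi}

For a Borel set $A$, let $\rho_A=\rho(\gamma(A))$ be the radius of the centered ball with the same Gaussian measure. For nonempty $A$, let $D_A(w)=\sup_{a\in A}\|w-a\|$. Every lower bound in the paper comes from the next lemma.

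\begin{lemma}[Farthest-point inequality]\label{lem:key}
For every nonempty Borel set $A\subseteq\mathbb R^d$, the variable $D_A(W)$ is stochastically no smaller than $\rho_A+\|W\|$.
\end{lemma}

\begin{proof}
Let $S$ be a bounded Borel set, let $B=B_{\rho_S}$, and let $c>0$ be the value of $\varphi$ on the boundary of $B$. Then $(1_S-1_B)(c-\varphi)\ge0$ everywhere. Integrating, and using $\gamma(S)=\gamma(B)$, gives $|S|\ge|B|$. That is,
\begin{equation}\label{eq:NP}
\rho_S\,|B_1|^{1/d}\le|S|^{1/d}.
\end{equation}

Now fix $t\in[0,\infty)$ and consider the closed set $K=\{w:D_A(w)\le t\}$. We must show that $\gamma(K)\le P\{\rho_A+\|W\|\le t\}$, and may assume that $K$ is nonempty. By definition $K-A\subseteq B_t$, so both sets are bounded. By \eqref{eq:NP} and the Brunn--Minkowski inequality (Lemma~\ref{lem:BM}),
\[
(\rho_K+\rho_A)\,|B_1|^{1/d}\ \le\ |K|^{1/d}+|A|^{1/d}\ \le\ t\,|B_1|^{1/d}.
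\]
Hence $\gamma(K)=P\{\|W\|\le\rho_K\}\le P\{\rho_A+\|W\|\le t\}$.
\end{proof}

\begin{theorem}\label{thm:equi}
Let $C(z)=z+C(0)$ be a Borel confidence set with coverage at least $1-\alpha$, where $\alpha\in(0,1)$. Then $r(u,C)\ge\psi(1-\alpha)$ for every $u$. Consequently {\rm(E)} holds, whether or not $h$ satisfies \eqref{eq:H}.
\end{theorem}

\begin{proof}
With $A=-C(0)$ we have $C(Z)-u=W-A$. So the coverage of $C$ is $\gamma(A)$ and its loss is $h(D_A(W))$. Lemma~\ref{lem:key} gives $r(u,C)\ge\psi(\gamma(A))\ge\psi(1-\alpha)$. Apply this to each cut of $\pi\in\Pi_v^{\rm tr}$ and integrate over $\alpha$.
\end{proof}

\section{Minimax Choquet risk}\label{sec:minimax}

We now drop equivariance and assume \eqref{eq:H}. On $[0,1)$ the function $\psi$ is then finite, continuous and nondecreasing, and it tends to $\psi(1)=\infty$. Let $\check\psi$ be its greatest convex minorant on $[0,1)$, that is, the supremum of its affine minorants. Only nondecreasing affine minorants are needed, since a decreasing one lies below the constant minorant $\psi(0)$.

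\subsection{A lower bound from normal priors}

Lemma~\ref{lem:key} holds for arbitrary Borel sets, so it can be applied conditionally on the data. The resulting bound proves (M) whenever $\psi$ is convex.

\begin{proposition}\label{prop:lower}
Every $\pi\in\Pi_v$ satisfies $\sup_uR(u,\pi)\ge\int_0^1\check\psi(p)\,dp$.
\end{proposition}

\begin{proof}
For $\sigma\in(0,1)$, give the parameter the prior $U\sim N_d\bigl(0,\frac{\sigma^2}{1-\sigma^2}I_d\bigr)$. Then $U=\sigma^2Z+\sigma W'$, with $W'$ standard normal and independent of $Z$. Fix $\alpha$ and put $A=(A_\alpha(Z)-\sigma^2Z)/\sigma$. The cut covers $U$ exactly when $W'\in A$, so validity gives $E\,\gamma(A)\ge1-\alpha$. Its loss is $h(\sigma D_A(W'))$, so Lemma~\ref{lem:key}, applied given $Z$, yields
\[
E\,r(U,A_\alpha)\ge E\,\psi_\sigma(\gamma(A)),
\qquad
\psi_\sigma(p):=E\,h\bigl(\sigma\rho(p)+\sigma\|W\|\bigr).
\]
The functions $\psi_\sigma:[0,1]\to[0,\infty]$ are continuous and increase to $\psi$ as $\sigma\uparrow1$. If $\ell$ is a nondecreasing affine minorant of $\psi$, then $\varepsilon_\sigma:=\max_{[0,1]}(\ell-\psi_\sigma)_+\to0$ by Dini's theorem, and
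\[
E\,r(U,A_\alpha)\ge E\,\ell(\gamma(A))-\varepsilon_\sigma\ge\ell(1-\alpha)-\varepsilon_\sigma .
\]
Thus $\liminf_{\sigma\uparrow1}E\,r(U,A_\alpha)\ge\check\psi(1-\alpha)$. Since $\sup_uR(u,\pi)\ge\int_0^1E\,r(U,A_\alpha)\,d\alpha$ for every $\sigma$, Fatou's lemma completes the proof.
\end{proof}

\subsection{Sharpness of the lower bound}

The next construction shows that $\check\psi$ cannot be replaced by $\psi$. Choosing at random between balls of coverage $a$ and $b$ gives a coverage and a risk on the chord of $\psi$ over $[a,b]$. We let the fine digits of $Z$ make the choice, so that the contour is an ordinary, nonrandomized member of $\Pi_v$.

\begin{proposition}\label{prop:upper}
Let $(a_j,b_j]$, $j=1,\dots,m$, be disjoint intervals with $0\le a_j<b_j<1$. Let $\tilde\psi$ be obtained from $\psi$ by replacing its graph over each $[a_j,b_j]$ with the chord. Then
\[
\inf_{\pi\in\Pi_v}\sup_uR(u,\pi)\le\int_0^1\tilde\psi(p)\,dp .
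\]
\end{proposition}

\begin{proof}
\emph{An almost independent uniform variable.} Let $\xi(z)$ be the fractional part of $nz_1$, and let $e_1$ be the first coordinate vector. We use a standard equidistribution estimate. If $g=f\varphi$ is integrable, then for all $u$ and all $s\in[0,1]$,
\begin{equation}\label{eq:equid}
\bigl|E_u[f(W)1\{\xi(Z)\le s\}]-s\,Ef(W)\bigr|
\le\omega_n(f):=\sup_{0\le y\le1/n}\|g-g(\cdot-ye_1)\|_{L^1}.
\end{equation}
To see this, multiply the identity $s=n\int_0^{1/n}1\{\xi(u+w+ye_1)\le s\}\,dy$ by $g(w)$, integrate over $w$, and shift $w$ by $ye_1$. Translation is continuous in $L^1$, so $\omega_n(f)\to0$ as $n\to\infty$.

\emph{The contour.} Fix $\delta>0$ and put
\[
f_j(w)=1\{a_j<G(\|w\|)\le b_j\},
\qquad
k_j(w)=h(\rho(b_j)+\|w\|)-h(\rho(a_j)+\|w\|).
\]
Choose $n$ so that $\omega_n(f_j)\le\delta(b_j-a_j)$ and $\omega_n(k_j)\le\delta$ for all $j$, and define
\begin{equation}\label{eq:contour}
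1-\pi_z(v)=
\begin{cases}
a_j+(b_j-a_j)(\xi(z)-\delta)_+&\text{if }G(\|v-z\|)\in(a_j,b_j],\\
G(\|v-z\|)&\text{if there is no such $j$}.
\end{cases}
\end{equation}
This map is Borel and $\pi_z(z)=1$, so it is a contour.

\emph{Validity and risk.} Write $p=1-\alpha$. The first line of \eqref{eq:contour} takes values in $[a_j,b_j)$. Hence, if $p$ lies in none of the intervals $[a_j,b_j)$, the $\alpha$-cut is that of $\pi^\star$, with coverage $p$ and risk $\psi(p)=\tilde\psi(p)$.

Otherwise, dropping the index $j$, write $p=a+\lambda(b-a)$ with $\lambda\in[0,1)$, and set $s=\min(1,\lambda+\delta)$. The cut is $z+B_{\rho(b)}$ if $\xi(z)\le s$, and $z+B_{\rho(a)}$ if not. When $s=1$ its coverage is $b>p$. When $s<1$ its coverage is, by \eqref{eq:equid},
\[
a+E_u[f(W)1\{\xi(Z)\le s\}]\ge a+(\lambda+\delta)(b-a)-\delta(b-a)=p .
\]
So $\pi$ is valid. In either case, by \eqref{eq:equid} again, the risk of the cut is
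\[
\psi(a)+E_u[k(W)1\{\xi(Z)\le s\}]\le\psi(a)+(\lambda+\delta)\{\psi(b)-\psi(a)\}+\delta .
\]
Integrating over $p$ gives
\begin{equation}\label{eq:upper}
\sup_uR(u,\pi)\le\int_0^1\tilde\psi(p)\,dp+\delta\sum_{j=1}^m(b_j-a_j)\{1+\psi(b_j)-\psi(a_j)\},
\end{equation}
and $\delta$ was arbitrary.
\end{proof}

\subsection{The minimax value}

Together, the two propositions give the corrected form of (M).

\begin{theorem}\label{thm:minimax}
Under \eqref{eq:H}, in every dimension,
\[
\inf_{\pi\in\Pi_v}\sup_uR(u,\pi)=\int_0^1\check\psi(p)\,dp .
\]
Assertion {\rm(M)} holds if and only if $\psi$ is convex on $[0,1)$ or $R^\star=\infty$.
\end{theorem}

\begin{proof}
For $x\in[0,1)$, the affine function $p\mapsto\psi(x)(p-x)/(1-x)$ lies below $\psi$, so $\check\psi((1+x)/2)\ge\psi(x)/2$. Hence $\check\psi$ tends to infinity at $1$, and $\int_0^1\check\psi\ge R^\star/4$. With Proposition~\ref{prop:lower}, this settles the case $R^\star=\infty$.

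Suppose that $R^\star<\infty$. Both $\psi$ and $\check\psi$ are continuous on $[0,1)$ and they agree at $0$, so $\{\check\psi<\psi\}$ is a countable union of disjoint open intervals $(a_j,b_j)$. On each of these $\check\psi$ is affine, since otherwise inserting a short chord would give a larger convex minorant. In particular $b_j<1$, and on $[a_j,b_j]$ the function $\check\psi$ is the chord of $\psi$. Applied to the first $m$ intervals, Proposition~\ref{prop:upper} bounds the minimax risk by
\[
R^\star-\sum_{j\le m}\int_{a_j}^{b_j}(\psi-\check\psi).
\]
This decreases to $\int_0^1\check\psi$ as the intervals are exhausted, and Proposition~\ref{prop:lower} gives the reverse inequality. By continuity, $\int_0^1\check\psi=R^\star$ exactly when $\check\psi=\psi$.
\end{proof}

\begin{corollary}\label{cor:dimension}
Assume \eqref{eq:H}. If $d=1$ and $h$ is convex, then $\pi^\star$ is minimax over $\Pi_v$. If $d\ge2$ and $R^\star<\infty$, then it is not.
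\end{corollary}

\begin{proof}
For $d=1$, $G$ is concave, so $\rho$ is convex. If $h$ is convex, then so is $\psi$.

For $d\ge2$, write $dh$ for the Stieltjes measure of $h$, which is nonzero by \eqref{eq:H}. By Tonelli's theorem and Fatou's lemma,
\[
\liminf_{s\downarrow0}\frac{\psi(G(s))-\psi(0)}{s}
=\liminf_{s\downarrow0}\int_{(0,\infty)}\frac{P\{t-s\le\|W\|<t\}}{s}\,dh(t)
\ge\int_{(0,\infty)}G'(t)\,dh(t)>0 .
\]
Since $G(s)=O(s^2)$, the slope $\{\psi(p)-\psi(0)\}/p$ tends to infinity as $p\downarrow0$. For a convex function this slope would be nondecreasing in $p$, so $\psi$ is not convex.
\end{proof}

\begin{remark}[Connection to the Hunt--Stein reduction]
Theorem~4.9 of \citet{Raner} reduces the minimax problem to randomized equivariant contours, while Proposition~A.1 there compares only nonrandomized sets. The last step in the proof of Corollary~4.10 identifies these two classes, and that is the step that fails.

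The reduction itself is correct for this experiment, and follows from the arguments above. Taking $\delta=0$ and an independent uniform $\xi$ in \eqref{eq:contour} gives a valid randomized equivariant contour with constant risk $\int_0^1\tilde\psi$. Proposition~\ref{prop:lower} extends to randomized contours by conditioning on the randomizer together with $Z$. So the randomized equivariant class also has minimax value $\int_0^1\check\psi$. We make no claim about other groups.
\end{remark}

\section{A direct comparison}\label{sec:example}

The failure of (M) can be checked on a single explicit contour.

\begin{example}[Bivariate normal mean, distance penalty]
Let $d=2$ and $h(s)=s$. Then $G(s)=1-e^{-s^2/2}$, $\psi=\rho+E\|W\|$, and $R^\star=2E\|W\|=\sqrt{2\pi}$. Use the one interval $(0,b]$ with $b=G(1)=1-e^{-1/2}$, and take $\delta=0.01$ and $n=1000$. The contour \eqref{eq:contour} is
\[
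\pi_z(v)=
\begin{cases}
1-b\,\bigl(\operatorname{frac}(1000z_1)-0.01\bigr)_+&\text{if }0<\|v-z\|\le1,\\
e^{-\|v-z\|^2/2}&\text{otherwise}.
\end{cases}
\]
Here $f=1_{B_1}$ almost everywhere and $k=1$. Along the horizontal line at height $w_2$, both $1_{B_1}\varphi$ and $\varphi$ have total variation at most $2\varphi(0,w_2)$. So $\omega_n(f)$ and $\omega_n(k)$ are at most $\sqrt{2/\pi}/n<\delta b$, and $\pi$ is valid. By \eqref{eq:upper},
\[
R^\star-\sup_uR(u,\pi)\ \ge\ \int_0^1s^2e^{-s^2/2}\,ds-\frac b2-2\delta b\ >\ 0.249-0.197-0.008\ >\ 0.04 .
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}

The optimality of the Gaussian contour among valid equivariant contours follows from the inclusion $K-A\subseteq B_t$ by taking volumes. The same inequality, applied to a normal posterior, gives a sharp lower bound over all valid contours. When its risk is finite, the Gaussian contour attains that bound exactly when the risk of a ball is a convex function of its coverage.

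The contours that improve on it depend on irrelevant digits of the data, and we do not recommend them for use. They show that validity alone permits coverage to be traded between samples. A local asymptotic minimax theory of the kind outlined by \citet{Raner} will therefore need either a narrower class of competitors or the benchmark $\int_0^1\check\psi$ in place of $R^\star$.

\begin{thebibliography}{99}

\bibitem[Bezdek(2018)]{Bezdek2018}
K.~Bezdek. From $r$-dual sets to uniform contractions. \emph{Aequationes Mathematicae}, 92:123--134, 2018.

\bibitem[Bezdek(2023)]{Bezdek2023}
K.~Bezdek. On a Blaschke--Santal\'o-type inequality for $r$-ball bodies. arXiv:2305.14155, 2023.

\bibitem[Bezdek and Nasz\'odi(2018)]{BezdekNaszodi}
K.~Bezdek and M.~Nasz\'odi. The Kneser--Poulsen conjecture for special contractions. \emph{Discrete \& Computational Geometry}, 60:967--980, 2018.

\bibitem[Blyth(1951)]{Blyth}
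C.~R. Blyth. On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics}, 22:22--42, 1951.

\bibitem[Borell(2003)]{Borell}
C.~Borell. The Ehrhard inequality. \emph{Comptes Rendus Math\'ematique}, 337:663--666, 2003.

\bibitem[Casella and Hwang(1991)]{CasellaHwang}
G.~Casella and J.~T. Hwang. Evaluating confidence sets using loss functions. \emph{Statistica Sinica}, 1:159--173, 1991.

\bibitem[Coupier and Davydov(2014)]{CoupierDavydov}
D.~Coupier and Yu.~Davydov. Random symmetrizations of convex bodies. \emph{Advances in Applied Probability}, 46:603--621, 2014.

\bibitem[Dvoretzky et~al.(1951)]{DWW}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22:1--21, 1951.

\bibitem[Ehrhard(1983)]{Ehrhard}
A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53:281--301, 1983.

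\bibitem[Gardner(2002)]{Gardner}
R.~J. Gardner. The Brunn--Minkowski inequality. \emph{Bulletin of the American Mathematical Society}, 39:355--405, 2002.

\bibitem[Hadwiger and Ohmann(1956)]{HadwigerOhmann}
H.~Hadwiger and D.~Ohmann. Brunn--Minkowskischer Satz und Isoperimetrie. \emph{Mathematische Zeitschrift}, 66:1--8, 1956.

\bibitem[Joshi(1969)]{Joshi}
V.~M. Joshi. Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \emph{Annals of Mathematical Statistics}, 40:1042--1067, 1969.

\bibitem[Martin and Liu(2013)]{MartinLiu}
R.~Martin and C.~Liu. Inferential models: A framework for prior-free posterior probabilistic inference. \emph{Journal of the American Statistical Association}, 108:301--313, 2013.

\bibitem[Raner(2026)]{Raner}
M.~Raner. Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229, June 2026.

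\end{thebibliography}

\appendix
\section{Appendix}

We prove the case of the Brunn--Minkowski inequality used in Lemma~\ref{lem:key}. The argument is due to \citet{HadwigerOhmann}; see also \citet[Section~4]{Gardner}.

\begin{lemma}\label{lem:BM}
If $K,A\subseteq\mathbb R^d$ are nonempty bounded Borel sets with $K-A\subseteq B_t$, then
\[
|K|^{1/d}+|A|^{1/d}\le t\,|B_1|^{1/d}.
\]
\end{lemma}

\begin{proof}
Let each of $S$ and $T$ be a nonempty finite union of nondegenerate axis-parallel boxes with disjoint interiors. We show, by induction on the total number of boxes, that
\begin{equation}\label{eq:boxes}
|S+T|\ge\bigl(|S|^{1/d}+|T|^{1/d}\bigr)^d .
\end{equation}
For two single boxes with sides $s_i$ and $t_i$, this is the arithmetic--geometric mean inequality:
\[
\prod_i\Bigl(\frac{s_i}{s_i+t_i}\Bigr)^{1/d}+\prod_i\Bigl(\frac{t_i}{s_i+t_i}\Bigr)^{1/d}
\le\frac1d\sum_i\frac{s_i}{s_i+t_i}+\frac1d\sum_i\frac{t_i}{s_i+t_i}=1 .
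\]
Otherwise one of the sets, say $S$, has at least two boxes, and some hyperplane $\{x_i=c\}$ separates two of them. Discarding flat pieces, it cuts $S$ into a lower part $S_-$ and an upper part $S_+$, each with fewer boxes than $S$. Put $\lambda_\pm=|S_\pm|/|S|>0$, and cut $T$ in the same way by a hyperplane $\{x_i=c'\}$ chosen so that $|T_\pm|=\lambda_\pm|T|$. Neither part has more boxes than $T$. The sets $S_\pm+T_\pm$ lie in $S+T$, on opposite sides of $\{x_i=c+c'\}$, and by induction have volumes at least $\lambda_\pm(|S|^{1/d}+|T|^{1/d})^d$. Adding these gives \eqref{eq:boxes}.

Now take a grid of closed cubes of diameter $\varepsilon$, and let $S$ and $T$ be the unions of the cubes that meet $K$ and $-A$, respectively. Then $S+T\subseteq B_{t+2\varepsilon}$, so \eqref{eq:boxes} gives $|K|^{1/d}+|A|^{1/d}\le(t+2\varepsilon)|B_1|^{1/d}$. Let $\varepsilon\downarrow0$.
\end{proof}

\end{document}
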